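# Costs of robust optimization: a proof by two convex combinations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Werner showed that the costs of robustifying a convex conic problem with Lipschitz uncertainty and a Slater point are at most linear in the diameter of a small uncertainty set around the nominal parameter. We give an elementary proof of this result. One convex combination constructs the largest Lagrange multiplier, and a second one constructs a robust feasible point with the required objective value. The resulting asymptotic constant is $L_f+\mu_{\max}L$ and is sharp. Here $L_f$ and $L$ are Lipschitz constants of the objective and the scalarized constraint, and $\mu_{\max}$ is the largest multiplier. For an objective without uncertainty, the case to which Werner's proof reduces, this is half of his constant $2\mu_{\max}L$. For an uncertain objective, his constant holds if $\mu_{\max}$ refers to the epigraph formulation, but can fail otherwise.

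## 1 Introduction

The robust counterpart of Ben-Tal and Nemirovski [1] protects a decision against all parameters in an uncertainty set. The resulting increase in the optimal value is called the costs of robustification. For strictly feasible linear problems, these costs were bounded in [1] in terms of the size of the uncertainty set. The main result of Werner [9], Theorem 3.4, extends this to convex conic problems with Lipschitz uncertainty and a Slater point. It bounds the asymptotic slope of the costs by means of the largest Lagrange multiplier.

The proof in [9] moves the objective into the constraints, tightens the scalarized constraint by $t$, and differentiates the optimal value $\varphi(t)$ with the help of Bonnans and Shapiro [3], Proposition 4.27. The shortest alternative known to us replaces that proposition by classical convex analysis, see Rockafellar [8], Theorems 23.4 and 29.1. One shows that $\varphi$ is convex and finite near $0$, that its subgradients at $0$ are the multipliers, and that its right derivative exists and is the largest subgradient. Among related results, Pang [6] derives a first order expansion for affine data and a unique nominal solution by variational analysis. Zhao, Jiang and Qi [10], Proposition 2, assume a duality condition and bound the costs by an objective term plus dual-weighted constraint terms.

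The proof below needs neither $\varphi$ nor derivatives, subgradients or a duality theorem for the optimization problem. It works with a single quantity, the ratio of the optimality gap of a Slater point to its slack. Under the assumptions above, we obtain the following.

- Theorem 3.1 gives the asymptotic bound of [9], Theorem 3.4, with the sharp constant. The existence of the largest multiplier is proved along the way, and uncertain objectives are treated directly.
- Theorem 3.2 derives the non-asymptotic bound of [9], Theorem 3.5, from the same estimate, again with the sharp constant.
- Example 3.1 shows that the constants printed in [9] need a correction if the objective is uncertain and the multiplier, taken in the original formulation, is less than $1$. In all other cases they follow from ours, see Remark 3.1.

The ingredients are classical. Moving towards a Slater point is the device behind Robinson's error bound [7]. That the above ratio bounds every multiplier goes back to Uzawa, see Nedić and Ozdaglar [5], Lemma 1. Estimates from one feasible and one infeasible point appear in Bertsekas [2], and choosing a slope as an infimum of ratios is the one-dimensional step of the Hahn–Banach theorem. Formula (3.3) below is the classical identity $\varphi'_+(0)=\mu_{\max}$ written in terms of points. Our contribution is to use this formula as the starting point, which makes the sensitivity theory unnecessary.

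Section 2 fixes the setting, Section 3 contains the results and their proofs, and Section 4 summarizes.

## 2 The local robust counterpart

### 2.1 Setup and general assumptions

We consider the problems

$$
\min_{x\in X}\ f(x,v)\quad\text{s.t.}\quad g(x,v)\in -K \tag{$P_v$}
$$

with parameter $v\in\bar U$. The following assumptions are implied by those of [9].

- The sets $X\subset\mathbb R^n$ and $\bar U\subset\mathbb R^d$ are non-empty, convex and compact.
- The cone $K\subset\mathbb R^m$ is closed, convex and pointed, with non-empty interior. Its dual cone is $K^*$.
- The functions $f$ and $g$ are continuous on $X\times\bar U$. In the variable $x$, $f$ is convex and $g$ is $K$-convex.
- There are $L_f\ge0$ and $L_0>0$ such that, for all $x\in X$ and $v,w\in\bar U$,
$$
|f(x,v)-f(x,w)|\le L_f\|v-w\|,\qquad \|g(x,v)-g(x,w)\|\le L_0\|v-w\|.
$$

We fix a nominal parameter $u\in\bar U$. A *Slater point* of $(P_u)$ is a point $x_S\in X$ with $g(x_S,u)\in\operatorname{int}(-K)$. An *uncertainty set* is a non-empty convex compact set $U\subset\bar U$, for example $B_\delta(u):=\{v\in\bar U\mid\|v-u\|\le\delta\}$. Its *local robust counterpart* is

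$$
\min_{x\in X}\ \max_{v\in U}f(x,v)\quad\text{s.t.}\quad g(x,v)\in-K\quad\forall v\in U. \tag{$RC_U$}
$$

The optimal values of $(P_v)$ and $(RC_U)$ are denoted by $f^*(v)$ and $F^*(U)$. By compactness, they are attained if the problems are feasible, and otherwise they are set to $+\infty$. If $(RC_U)$ is feasible and $\operatorname{diam}(U)>0$, the *relative costs* and the *relative gap* are

$$
c_r(u,U):=\frac{F^*(U)-f^*(u)}{\operatorname{diam}(U)},\qquad
\Delta_r(U):=\frac{F^*(U)-\sup_{v\in U}f^*(v)}{\operatorname{diam}(U)}.
$$

### 2.2 Problem reformulation

The constants in [9] refer to a scalar form of the constraint, denoted there by $\tilde g_z$; see also Gomez and Gomez [4]. For a fixed anchor $z\in\operatorname{int}(K)$, let

$$
h(x,v):=\max_{\lambda\in\Lambda}\lambda^\top g(x,v),\qquad \Lambda:=\{\lambda\in K^*\mid \lambda^\top z=1\}.
$$

For completeness we verify its standard properties. This uses the bipolar identity $K=\{y\mid\lambda^\top y\ge0\ \ \forall\lambda\in K^*\}$, valid for every closed convex cone, which is the only result of convex analysis that we quote.

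**Proposition 2.1.** *Under the assumptions of Section 2.1, the following holds.*

*(i) The function $h$ is well-defined, continuous and convex in $x$. There is $L>0$ with $|h(x,v)-h(x,w)|\le L\|v-w\|$ for all $x\in X$ and $v,w\in\bar U$.*

*(ii) We have $h(x,v)\le0$ if and only if $g(x,v)\in-K$. If $g(x,v)\in\operatorname{int}(-K)$, then $h(x,v)<0$.*

*Proof.* The cone $K$ contains a closed ball of some radius $r>0$ around $z$, so $\lambda^\top z\ge r\|\lambda\|$ for all $\lambda\in K^*$. Hence $\Lambda$ is compact and contains a positive multiple of each non-zero element of $K^*$. The bipolar identity now gives $\Lambda\neq\emptyset$, because $K\ne\mathbb R^m$, and it gives the equivalence in (ii). If $g(x,v)\in\operatorname{int}(-K)$, then $g(x,v)+\eta z\in-K$ for some $\eta>0$, and so $h(x,v)\le-\eta$.

As a maximum of convex functions, $h$ is convex in $x$. The map $y\mapsto\max_{\Lambda}\lambda^\top y$ has Lipschitz constant $\max_\Lambda\|\lambda\|$, which gives the rest of (i) with $L=L_0\max_\Lambda\|\lambda\|$. □

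From now on, $L$ is any constant as in (i). As usual in convex optimization, a *Lagrange multiplier* of the constraint $h(x,u)\le0$ is a number $\mu\ge0$ with

$$
f(x,u)+\mu h(x,u)\ge f^*(u)\qquad\forall x\in X. \tag{2.1}
$$

Equivalently, an optimal solution $x^*$ of $(P_u)$ minimizes the left-hand side over $X$ and satisfies $\mu h(x^*,u)=0$.

## 3 The costs of robustification

### 3.1 The asymptotic bound

**Theorem 3.1.** *Suppose that the assumptions of Section 2.1 hold and that $(P_u)$ has a Slater point. Then the constraint $h(x,u)\le0$ has a largest Lagrange multiplier $\mu_{\max}$. For all uncertainty sets $U\ni u$ with sufficiently small diameter $\delta$,*

$$
f^*(u)\le F^*(U)\le F^*(B_\delta(u))\le f^*(u)+(L_f+\mu_{\max}L)\,\delta+o(\delta). \tag{3.1}
$$

*For all sequences of uncertainty sets $U_n\ni u$ with $0<\operatorname{diam}(U_n)\to0$,*

$$
0\le\limsup_{n\to\infty}\Delta_r(U_n)\le\limsup_{n\to\infty}c_r(u,U_n)\le L_f+\mu_{\max}L. \tag{3.2}
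$$

*Proof.* Subtract a constant from $f$ so that $f^*(u)=0$, and write $f(x),h(x)$ for $f(x,u),h(x,u)$. The set $S:=\{s\in X\mid h(s)<0\}$ is non-empty. Define

$$
\rho(s):=\frac{f(s)}{|h(s)|}\ge0\quad(s\in S),\qquad \bar\rho:=\inf_{s\in S}\rho(s).
$$

*Step 1: the multiplier.* Let $x\in X\setminus S$ and $s\in S$. Take the convex combination of $x$ and $s$ with weights proportional to $|h(s)|$ and $h(x)$, respectively. At this point $h\le0$ by convexity, and hence $f\ge0$. Since $f$ is convex, it follows that

$$
|h(s)|\,f(x)+h(x)\,f(s)\ge0 .
$$

Dividing by $|h(s)|$ and taking the infimum over $s$ gives $f+\bar\rho h\ge0$ on $X\setminus S$. On $S$, the inequality $f+\mu h\ge0$ holds if and only if $\mu\le\bar\rho$, by the definition of $\bar\rho$. Thus $\bar\rho$ is a multiplier and no larger number is:

$$
\mu_{\max}=\inf_{s\in S}\rho(s). \tag{3.3}
$$

*Step 2: the robust point.* Let $x^*$ solve $(P_u)$, let $s\in S$ and let $0\le\delta\le|h(s)|/L$. Put $\theta:=L\delta/|h(s)|$ and $y:=(1-\theta)x^*+\theta s\in X$. As $h(x^*)\le0$ and $f(x^*)=0$, every $v\in B_\delta(u)$ satisfies

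$$
\begin{aligned}
h(y,v)&\le h(y)+L\delta\le\theta h(s)+L\delta=0,\\
f(y,v)&\le f(y)+L_f\delta\le\theta f(s)+L_f\delta=(L_f+\rho(s)L)\,\delta.
\end{aligned}
$$

So $y$ is robust feasible, and

$$
F^*(B_\delta(u))-f^*(u)\le(L_f+\rho(s)L)\,\delta\qquad\text{for }0\le\delta\le|h(s)|/L. \tag{3.4}
$$

Given $\varepsilon>0$, use (3.3) to choose $s$ with $\rho(s)\le\mu_{\max}+\varepsilon/L$. Then (3.4) gives the bound $(L_f+\mu_{\max}L+\varepsilon)\delta$ for all $\delta\le|h(s)|/L$. This is the last inequality of (3.1).

Finally, $F^*$ is monotone under inclusion and $F^*(\{v\})=f^*(v)$. This gives the other inequalities of (3.1). It also gives $f^*(u)\le\sup_{v\in U}f^*(v)\le F^*(U)$, so (3.2) follows from (3.1). □

### 3.2 The non-asymptotic bound

Estimate (3.4) has no remainder term, and a particular choice of $s$ yields the second cost bound of [9].

**Theorem 3.2.** *Suppose that the assumptions of Section 2.1 hold. Let $x_S$ be a Slater point of $(P_u)$ and put $t:=\frac12|h(x_S,u)|$. Then the problem*

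$$
\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad h(x,u)+t\le0 \tag{3.5}
$$

*has a Lagrange multiplier. For every such multiplier $\mu$ and every uncertainty set $U\ni u$ with $\operatorname{diam}(U)\le t/L$, the problem $(RC_U)$ is feasible and*

$$
f^*(u)\le F^*(U)\le f^*(u)+(L_f+\mu L)\operatorname{diam}(U).
$$

Up to an additive constant in the objective, (3.5) is the *strong robust counterpart* of [9].

*Proof.* Since $x_S$ is strictly feasible for (3.5), Step 1 applied to this problem provides a multiplier. Normalize again to $f^*(u)=0$, let $x^*$ solve $(P_u)$, and let $s$ solve (3.5). Then $h(s)\le-t$. The multiplier inequality for (3.5), evaluated at $x^*$, gives

$$
f(s)\le f(x^*)+\mu\,(h(x^*)+t)\le\mu t.
$$

Hence $\rho(s)\le\mu$, and the claim follows from (3.4) with $\delta=\operatorname{diam}(U)$. □

### 3.3 Sharpness and comparison of the constants

**Example 3.1.** Let $X=\bar U=[-1,1]$, $K=\mathbb R_+$, $z=1$ and $u=0$. For $a,\mu\ge0$ and $b>0$, consider

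$$
\min_{x\in[-1,1]}\ \mu x+av\quad\text{s.t.}\quad bv-x\le0 .
$$

Here $L_f=a$, $L=b$ and $f^*(0)=0$. By (2.1), the only multiplier is $\mu$. The same is true for (3.5) with $x_S=1$. For $U=[0,\delta]$ and small $\delta$, the robust feasible set is $[b\delta,1]$, so

$$
F^*(U)=(a+\mu b)\,\delta .
$$

Thus the constants in Theorems 3.1 and 3.2 are attained for all values of $L_f$, $L$ and the multiplier.

**Remark 3.1.** Theorem 3.4 of [9] states (3.1) and (3.2) with the constant $2\mu_{\max}L$, where $L$ is a joint Lipschitz constant of $f$ and $h$. In particular, we may take $L_f\le L$. There are three cases.

(a) *The objective is certain.* Then $L_f=0$, and Theorem 3.1 gives the statement even without the factor $2$.

(b) *The objective is moved into the constraint,* as in the proof in [9], and $\mu_{\max}$ refers to the new problem. Let $I$ be a compact interval whose interior contains the range of $f$. The new problem is
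$$
\min_{(x,\tau)\in X\times I}\ \tau\quad\text{s.t.}\quad\big(g(x,v),\,f(x,v)-\tau\big)\in-(K\times\mathbb R_+).
$$
It satisfies the assumptions of Section 2.1, has the same nominal and robust optimal values, and has the Slater point $(x_S,\max I)$. For the anchor $(z,1)$, its scalar constraint is $\max\{h,f-\tau\}\le0$, again with Lipschitz constant $L$ in $v$. So (a) applies.

(c) *The objective is uncertain and $\mu_{\max}$ refers to the original problem.* If $\mu_{\max}\ge1$, then $L_f+\mu_{\max}L\le2\mu_{\max}L$, and the statement follows from Theorem 3.1. If $\mu_{\max}<1$, the printed statement is false in general. Indeed, Example 3.1 with $a=b=1$ and any $\mu\in[0,1)$ meets all assumptions of [9] with $L=1$, but its costs are $(1+\mu)\delta$, and $1+\mu>2\mu$.

The same distinction applies to the constant $2\mu L$ in [9], Theorem 3.5.

**Remark 3.2.** The condition $u\in U$, imposed in [9] for (3.1), is also needed for the cost bound in (3.2). In Example 3.1 with $a=b=1$, the sets $U_n=[\frac1n,\frac1n+\frac1{n^2}]$, $n\ge2$, give $c_r(0,U_n)=(1+\mu)(n+1)$.

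The bound on the gap, however, holds for all uncertainty sets $U_n$ of positive diameter that converge to $\{u\}$ in the Hausdorff distance. To see this, fix $s\in S$ and $v_n\in U_n$. For large $n$ we have $h(s,v_n)\le-L\operatorname{diam}(U_n)$, so Step 2 with $v_n$ in place of $u$ gives

$$
0\le\Delta_r(U_n)\le c_r(v_n,U_n)\le L_f+L\,\frac{f(s,v_n)-f^*(v_n)}{|h(s,v_n)|}.
$$

Evaluating (2.1) at a solution of $(P_{v_n})$ yields $f^*(v_n)\ge f^*(u)-(L_f+\mu_{\max}L)\|v_n-u\|$. Hence $\limsup_n\Delta_r(U_n)\le L_f+\rho(s)L$, and the infimum over $s$ gives the claim.

## 4 Summary

For convex conic problems with Lipschitz uncertainty, each Slater point gives a linear bound on the costs of robustification over small uncertainty sets containing the nominal parameter. The slope is determined by the ratio of the point's optimality gap to its slack, and the infimum of these ratios is the largest Lagrange multiplier. Each of these two facts takes one convex combination. Together they yield both cost bounds of [9] with sharp constants, corrected where necessary for uncertain objectives.
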